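# Uncomputable hop thresholds for k-hop graph neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-hop graph neural network (GNN) can tell a disconnected graph from all connected graphs once $k$ exceeds the diameter of one component. We study how far this threshold can be lowered, assuming identical initial features, injective modules and unrestricted depth. For a connected graph $G$ on $n$ nodes, let $\kappa(G)$ be the least $k$ that separates every disconnected graph with component $G$ from every connected graph. We show that $\kappa$ is uncomputable. It is at most the radius plus one, but for every $r\ge2$, no algorithm can tell graphs with $\kappa=1$ from graphs with $\kappa\ge r$ among those of radius at most $r$. Moreover, every computable upper bound on $\kappa$ is at least the radius, and is $\Omega(\sqrt n)$, on an infinite family with $\kappa=1$. The order $\sqrt n$ is optimal on graphs that have a node of unique Weisfeiler–Lehman color, where we give a polynomial-time threshold within a factor $14\sqrt n$ of $\kappa$. For the strongest $k$-hop model, which encodes neighborhood subgraphs up to isomorphism, both bounds hold without this restriction.

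## 1 Introduction

Standard GNNs are no more powerful than the Weisfeiler–Lehman (WL) test [15, 19]. They therefore fail to identify several basic graph properties, in the sense of Kriege et al. [13]. Nikolentzos, Dasoulas and Vazirgiannis [16] responded with the $k$-hop GNN, which updates each node by sweeping its $k$-hop neighborhood from the outside in. Their main theorem gives three sufficient values of $k$. Triangle-freeness requires one hop. Bipartiteness requires $(l-1)/2$ hops, where $l$ is the length of a shortest odd cycle. Connectivity requires $\delta+1$ hops, where $\delta$ is the smallest diameter of a component.

The first two thresholds are optimal for every component. The third can be very wasteful, since a long path needs only one hop. The cost of the model grows with $k$, so one would like to replace the diameter by the correct parameter.

Later work has compared $k$-hop models with other architectures [10, 17] and introduced their strongest form, Subgraph-1-WL [20]. Chen, Zhang and Wang [6] proved that this model distinguishes connected graphs with no cycle longer than $2k+1$, under a separability assumption when $k\ge2$. The usual lower bound for connectivity compares two cycles of length $2k+2$ with one of length $4k+4$ (see [6]). That example limits thresholds expressed in terms of the diameter, but leaves open whether a finer parameter gives the exact answer.

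**Present Work.** We show that no computable parameter does, and we determine how close a computable parameter can come. Throughout, the initial features are identical, the modules are injective and the depth is unrestricted. Our contributions are the following.

- The optimal threshold lies between one and the radius plus one, and it is undecidable whether it equals one or is at least the radius.
- Every computable sufficient threshold asks for $\Omega(\sqrt n)$ hops on an infinite family of graphs for which one hop suffices. Even for inputs with five isomorphic components, a gap of $n^{1/2-\varepsilon}$ is NP-hard to decide.
- A threshold computable in polynomial time is within a factor $14\sqrt n$ of the optimum. For Subgraph-1-WL this holds on all connected graphs. For the $k$-hop GNN we prove it on graphs with a node of unique WL color, which include all our hard instances.

The use of coverings against local computation goes back to Angluin [1]. See [2] for the WL test and [9] for coverings that preserve balls. The closest earlier work that we know is by Chalopin, Godard and Naudin [5]. They related radius-one views to coverings of the clique complex, and obtained a non-computable lower bound for anonymous graph exploration. Undecidability is also known for the verification of GNNs with given weights [3], whereas our input is only a graph. Our hardness results rest on theorems of Bridson and Wilton [4] and of Kuperberg and Samperton [14]. The upper bound adapts the layering method of [7] and a cut argument from [8, 18], and its square root is a discrete counterpart of the systolic inequality [11].

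Section 2 defines the models and the optimal threshold. Section 3 proves the lower bounds, Section 4 presents the matching threshold, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Notation

Graphs are finite, simple and unlabeled. We write $d(u,v)$ for distance, $N(v)$ for the set of neighbors of $v$, and $N[v]=N(v)\cup\{v\}$. The ring $R_i(v)$ consists of the nodes at distance $i$ from $v$, and $G_v^k$ is the subgraph induced by the nodes at distance at most $k$. A *geodesic* is a shortest path. The radius of $G$ is $\rho(G)$, disjoint union is denoted by $\sqcup$, and $mG$ consists of $m$ disjoint copies of $G$.

A *covering* $H\to G$ maps the neighbors of each node bijectively onto the neighbors of its image. If $G$ is connected, all fibers have the same size, called the number of sheets. A walk in $G$ has a unique lift from each node above its start. We say that a cycle *lifts* if all its lifts are closed.

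Suppose that a group acts on the right on a finite set $\Omega$, and that the oriented edges of $G$ carry group elements $\gamma(uv)=\gamma(vu)^{-1}$, called *voltages*. Joining $(u,\omega)$ to $(v,\omega\gamma(uv))$ defines a covering with node set $V(G)\times\Omega$. The voltage of a walk is the product of the voltages along it. Every cycle of voltage $1$ lifts.

### 2.2 k-hop Graph Neural Networks

As in the analysis of [16], we take all modules to be injective, so that representations can be treated as colors. All nodes start with the same color. Given a coloring $c$ and a root $v$, a layer processes the rings $i=k,\dots,1$ and computes, for $u\in R_i(v)$,
$$
y_u=\bigl(c(u),\{\!\{x_w:w\in N(u)\cap R_{i+1}(v)\}\!\}\bigr),\qquad
x_u=\bigl(y_u,\{\!\{y_w:w\in N(u)\cap R_i(v)\}\!\}\bigr).
$$
The first multiset is taken to be empty when $i=k$. These are the updates across and within rings, with the latter performed simultaneously. The new color of $v$ is $(c(v),\{\!\{x_u:u\in N(v)\}\!\})$. We call this the *sweep coloring*.

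In the *ball coloring*, or Subgraph-1-WL [20], the new color of $v$ is the isomorphism type of the rooted colored graph $G_v^k$. It refines the coloring of every model whose layers depend only on that type, including the sweep coloring.

On finitely many graphs, both partitions stop changing after finitely many layers. From now on, "color" means stable color. Two graphs are *$k$-equivalent* if they have the same multiset of sweep colors, and *strongly $k$-equivalent* if they have the same multiset of ball colors. Strong equivalence implies equivalence.

**Lemma 1.** *Let $v$ and $v'$ have the same color, in either coloring.*

1. *Their neighbors have the same multiset of colors.*
2. *For every geodesic of length at most $k$ from $v$, there is a geodesic from $v'$ with the same sequence of colors.*
3. *If $R_k(v)$ contains adjacent nodes of colors $\alpha$ and $\beta$, then so does $R_k(v')$.*
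4. *$|R_i(v)|=|R_i(v')|$ for all $i<k$.*

*Proof.* Apply one sweep to the stable coloring. It produces the same nested multiset at $v$ and at $v'$. The entries at depth $i$ correspond to the geodesics $v,u_1,\dots,u_i$. Each records the color of $u_i$ and the colors of its neighbors in the same ring. This gives the first three statements.

For $i<k$, the entry also records the number of neighbors of $u_i$ in the next ring. Colors determine degrees, so it determines the number $p(u_i)$ of neighbors in the previous ring. For a fixed last node, the products $\prod_{s=1}^i1/p(u_s)$ are the probabilities of the paths of a random walk back to $v$, and they sum to one. Their sum over all geodesics of length $i$ is therefore $|R_i(v)|$. ∎

By the first statement, every walk from $v$ can be copied from $v'$ with the same colors. Hence the two components contain the same colors, and $v$ and $v'$ are equally far from the nearest node of any given color. The same holds for the WL coloring, which both colorings refine. A node of $G$ is a *landmark* if no other node of $G$ has its WL color. For instance, a node of unique degree is a landmark.

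The next lemma is standard.

**Lemma 2.** *Let $H\to G$ be a covering with $m$ sheets in which every cycle of length at most $2k+1$ lifts. Then $H$ and $mG$ are strongly $k$-equivalent.*

*Proof.* Take a breadth-first spanning tree of $G_v^k$ rooted at $v$. Every other edge closes a cycle of length at most $2k+1$. The preimage of $G_v^k$ therefore consists of $m$ disjoint copies of it, and these are the neighborhood subgraphs of the nodes above $v$. By induction on the layers, every node has the color of its image. ∎

If the shortest odd cycle of $G$ has length $l$ and $k<(l-1)/2$, Lemma 2 makes $2G$ equivalent to the bipartite double cover of $G$. This is why the bipartiteness threshold of [16] cannot be lowered for any component.

### 2.3 The Optimal Threshold

The connectivity threshold of [16] depends on one component and is valid whatever the other components are. We consider the best threshold of this form.

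**Definition 1.** Let $G$ be connected, with at least two nodes. Then $\kappa(G)$ is the least $k\ge1$ such that no graph $G\sqcup G'$ with $G'$ nonempty is $k$-equivalent to a connected graph. The number $\kappa^*(G)$ is defined in the same way with strong equivalence.

**Proposition 1.** *We have $\kappa^*(G)\le\kappa(G)\le\rho(G)+1$ and $\kappa^*(G)\le\rho(G)$.*

*Proof.* The first inequality is immediate. For the others, let $v$ be a central node of $G$, and let $v'$ have the same color in a connected graph $H$. It suffices to show that $|V(H)|=|V(G)|$.

For the sweep coloring with $k=\rho(G)+1$, Lemma 1(2) shows that $R_k(v')$ is empty, and Lemma 1(4) gives the equality. For the ball coloring with $k=\rho(G)$, there is a color-preserving isomorphism $G\to H_{v'}^k$. Since colors determine degrees, no edge leaves $H_{v'}^k$, so this subgraph is all of $H$. ∎

The radius is at most the diameter, so this recovers the connectivity threshold of [16] at unrestricted depth.

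## 3 Limitations of Computable Thresholds

We encode a group in a graph so that its relations are enforced by triangles, while its nontrivial elements appear only on long cycles.

Let $P$ be a finite presentation of a group $\Gamma$, with at least one generator and no empty relator. Add the relator $ss^{-1}$ for every generator $s$, and let $\ell$ be the total length of the relators. Fix $r\ge2$ and an odd integer $L\ge1$.

Let $Y$ consist of one oriented cycle of length $2r$ for each generator, all sharing a base node. Let $\Lambda$ consist of one cycle of length $2r|w|$ for each relator $w$, again sharing a base node. Reading each relator along the cycles of $Y$ defines a graph homomorphism $f:\Lambda\to Y$. Every edge of $Y$ is the image of an edge.

We next form a discrete mapping cone $X$ of $f$. Its nodes are the symbols $[x,i]$, for $x\in V(\Lambda)$ and $0\le i\le r$, subject to the identifications
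$$[x,0]=o,\qquad [x,r]=f(x),$$
where $o$ is a single new node. Two distinct nodes are adjacent if they can be written as $[x,i]$ and $[y,i']$ with $y\in N[x]$ and $|i-i'|\le1$. We call $i$ the *level*. It equals the distance from $o$, and level $r$ induces $Y$.

Put $q=|V(\Lambda)|$. All degrees in $X$ lie between $3$ and $3q$. To obtain $G(P,r,L)$, replace every edge of $X$ by a path of length $L$. Then attach leaves to the $q$ nodes of level $1$ so that their degrees become $3q+1,\dots,4q$.

**Lemma 3.** *The graph $G=G(P,r,L)$ is connected and has at most $25\ell^2Lr^2$ nodes. All its nodes other than the leaves are landmarks. If $L=1$, then $\rho(G)\le r$.*

*Proof.* The graph $\Lambda$ has $2r\ell$ edges and $q\le2r\ell$ nodes, so $X$ has at most $8\ell r^2$ edges. There are at most $4q^2$ leaves. Thus
$$|V(G)|\le1+8\ell Lr^2+16\ell^2r^2\le25\ell^2Lr^2.$$
If $L=1$, all nodes lie within distance $r$ of $o$.

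The nodes of level $1$ have unique degrees, and the nodes of $X$ are exactly the nodes of degree at least $3$. A WL color determines the distance to each landmark. Two nodes of $X$ with the same WL color are therefore adjacent in $X$ to the same landmarks.

For $1\le i\le r-2$, the neighbors of $[y,i+1]$ on level $i$ correspond to the set $N[y]$ in $\Lambda$. The neighbors of $z\in V(Y)$ on level $r-1$ correspond to a set whose image under $f$ is $N[z]$ in $Y$. Both $\Lambda$ and $Y$ are triangle-free with minimum degree at least two. In each of them, closed neighborhoods are thus pairwise distinct, and none is the whole graph.

It follows that $o$ is the only node outside level $1$ that is adjacent to all of level $1$. So $o$ is a landmark, and colors determine levels. Every node of level $i+1\ge2$ is determined by its neighbors on level $i$, so induction shows that all nodes of $X$ are landmarks. Finally, a subdividing node is determined by its distances to the nodes of $X$. ∎

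**Lemma 4.** *Let $G=G(P,r,L)$ and $k_0=(3L-1)/2$.*

1. *If $\Gamma$ has a subgroup of index $m$, then some connected graph is strongly $k$-equivalent to $mG$ for all $k<rL$.*
2. *If a connected graph $H$ shares a color with $G$ in the $k_0$-hop sweep coloring, then $|V(H)|=m|V(G)|$, where $m$ is the index of a subgroup of $\Gamma$.*

*Proof.* (1) We assign voltages in $\Gamma$. On the cycle of $Y$ belonging to $s$, give one forward edge the voltage $s$ and all other edges the voltage $1$. For $x\in V(\Lambda)$, let $\tau(x)$ be the voltage of the image under $f$ of a walk from the base node to $x$. This does not depend on the walk, because the relators are trivial in $\Gamma$.

The projection $[x,i]\mapsto f(x)$ sends every edge of $X-o$ to an edge or a node of $Y$. Give the edge the voltage of its projection, or $1$ if the projection is a node. Give the edge from $o$ to $[x,1]$ the voltage $\tau(x)$.

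Consider a cycle of $X$ of length less than $2r$. If it avoids $o$, it projects to a closed walk that is shorter than every cycle of $Y$. That walk lies in a tree, so its voltage is $1$. If the cycle contains $o$, it cannot reach level $r$. It then leaves $o$ through some $[x,1]$, follows a walk of $\Lambda$ in its first coordinate, and returns through some $[y,1]$. Its voltage is
$$\tau(x)\cdot\bigl(\tau(x)^{-1}\tau(y)\bigr)\cdot\tau(y)^{-1}=1.$$

In $G$, place the voltage of each edge of $X$ on one edge of its path, and give all remaining edges the voltage $1$. Every cycle shorter than $2rL$ has voltage $1$. The action of $\Gamma$ on the $m$ right cosets of the subgroup now defines a covering of $G$. It is connected, because the action is transitive and the cycles of $Y$ carry the generators. If $k<rL$, then $2k+1<2rL$, and Lemma 2 applies.

(2) The graphs $H$ and $G$ contain the same colors. By Lemma 3, each node of $H$ other than a leaf has the color of exactly one node of $G$. By Lemma 1(1), this defines a covering once the leaves are removed, and every node carries as many leaves as its image. If $m$ is the number of sheets, then $|V(H)|=m|V(G)|$. Suppressing the subdividing nodes gives a connected covering $\widetilde X\to X$.

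We first show that every triangle $abc$ of $X$ lifts. Let $ww'$ be the middle edge of the path replacing $bc$. Both $w$ and $w'$ are at distance $k_0$ from $a$ in $G$. The geodesics to them are unique, and together with $ww'$ they form the subdivided triangle. Let $\tilde a$ lie above $a$. By Lemma 1(3), the ring $R_{k_0}(\tilde a)$ contains adjacent nodes above $w$ and $w'$. Geodesics from $\tilde a$ to these nodes project to the two geodesics in $G$. Hence the lift of the triangle from $\tilde a$ is closed.

Let $\Omega$ be the fiber of $o$. For $\omega\in\Omega$, let $\langle x,i,\omega\rangle$ be the end of the lift of $[x,0],[x,1],\dots,[x,i]$ from $\omega$. For fixed $x$ and $i$, this enumerates the fiber of $[x,i]$. We claim that for every edge $xy$ of $\Lambda$,
$$
\langle x,i,\omega\rangle\sim\langle y,i,\omega\rangle\quad(1\le i\le r),\qquad
\langle x,i,\omega\rangle\sim\langle y,i+1,\omega\rangle\quad(1\le i<r),\tag{1}
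$$
where $\sim$ denotes adjacency in $\widetilde X$. The triangle $o,[x,1],[y,1]$ gives the first relation for $i=1$. Given the first relation for $i$, the triangle $[x,i],[y,i],[y,i+1]$ gives the second. The triangle $[x,i],[x,i+1],[y,i+1]$ then gives the first relation for $i+1$.

By (1), the map $x\mapsto\langle x,r,\omega\rangle$ is a lift of $f$ for every $\omega$. All lifts of the relator walks are therefore closed. So lifting the generator cycles defines an action of $\Gamma$ on the $m$ nodes above the base node of $Y$. Its orbits correspond to the components of the preimage $\widetilde Y$ of $Y$.

The sets $T_\omega=\{\langle x,i,\omega\rangle:x\in V(\Lambda),\ i<r\}$ partition the nodes outside $\widetilde Y$. By (1), every edge leaving $T_\omega$ ends in the connected set $\{\langle x,r,\omega\rangle:x\in V(\Lambda)\}$. Distinct components of $\widetilde Y$ thus lie in distinct components of $\widetilde X$. Since $\widetilde X$ is connected, the action is transitive, and a point stabilizer has index $m$. ∎

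For $G=G(P,r,L)$, Lemma 4 yields the following alternative:
$$
\begin{cases}
\kappa^*(G)\ge rL&\text{if }\Gamma\text{ has a proper subgroup of finite index},\\
\kappa(G)\le(3L-1)/2&\text{otherwise}.
\end{cases}\tag{2}
$$
Bridson and Wilton [4] proved that *no algorithm decides, given a finite presentation, whether the group has a proper subgroup of finite index.*

**Theorem 1.** *Fix $r\ge2$. Among connected graphs of radius at most $r$, no algorithm can tell those with $\kappa=\kappa^*=1$ from those with $\kappa\ge\kappa^*=r$. Furthermore, no computable function of $|V(G)|$ bounds the size of a smallest connected graph witnessing $\kappa(G)>1$.*

*Proof.* For the first statement, apply (2) with $L=1$, together with Lemma 3, Proposition 1 and the theorem of Bridson and Wilton. The equivalence of two given graphs is decidable. A computable bound on the size of a witness would therefore let us decide $\kappa(G)=1$ by exhaustive search. ∎

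The next theorem is our main result. It applies to every computable sufficient threshold, for the $k$-hop GNN or for any other model refined by the ball coloring.

**Theorem 2.** *Let $A$ be a computable integer-valued function with $A(G)\ge\kappa^*(G)$ for every connected graph that has a landmark. There is a constant $C$, depending on $A$, with the following property. For all $r\ge2$ and all odd $L\ge1$, some connected graph $G$ with a landmark satisfies*
$$|V(G)|\le CLr^2,\qquad\kappa(G)\le\frac{3L-1}{2},\qquad A(G)\ge rL.$$
*For $L=1$, these graphs form an infinite family on which*
$$\kappa(G)=1,\qquad A(G)\ge\rho(G),\qquad A(G)\ge\sqrt{|V(G)|/C}.$$

*Proof.* Given a presentation $P$, run two searches in parallel. The first enumerates assignments of permutations of finite sets to the generators. It stops when it finds a nontrivial assignment that satisfies the relators, which happens exactly when $\Gamma$ has a proper subgroup of finite index.

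The second search enumerates the pairs $(r,L)$ and stops if $A(G(P,r,L))<rL$. If it stops, then $\kappa^*(G(P,r,L))<rL$, so by (2) the group has no proper subgroup of finite index.

By the theorem of Bridson and Wilton, there is a presentation $P$ on which neither search stops. Its group has no proper subgroup of finite index, and $A(G(P,r,L))\ge rL$ for all $r$ and $L$. The result follows from (2) and Lemma 3, with $C=25\ell^2$. ∎

Definition 1 allows the other components to be arbitrarily large. If their size is bounded, the question becomes decidable, but almost the same gap remains hard.

**Theorem 3.** *Fix $0<\varepsilon<1/2$. Given an $n$-node graph $F$ with five isomorphic components, it is NP-hard to distinguish between the following cases:*

1. *no connected graph is $1$-equivalent to $F$;*
2. *some connected graph is strongly $k$-equivalent to $F$ for all $k\le n^{1/2-\varepsilon}$.*

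*Proof.* Kuperberg and Samperton [14] proved that, for each fixed $m\ge5$, it is NP-complete to decide whether a triangulated homology $3$-sphere has a connected covering with $m$ sheets. A presentation $P$ of its fundamental group can be computed in polynomial time. Such a covering exists exactly when the group has a subgroup of index $m$.

Choose $r\ge2$, polynomially bounded in $\ell$, with $r^{2\varepsilon}>12\ell$, and let $F=5G(P,r,1)$. Then $n\le125\ell^2r^2$, so $n^{1/2-\varepsilon}\le12\ell r^{1-2\varepsilon}<r$. By Lemma 4, the second case holds if the group has a subgroup of index five, and the first case holds otherwise. ∎

## 4 A Polynomial-Time Threshold

We now show that the loss in Theorem 2 has the right order.

### 4.1 Proposed Threshold

Let $G$ be connected, with $n\ge2$ nodes. Let $\lambda(G)$ be the least integer $\lambda\ge3$ such that the cycles of length at most $\lambda$ span the cycle space of $G$ over $\mathbb F_2$. We propose the threshold
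$$A_0(G)=4\left\lfloor\sqrt{2n\,\lambda(G)}\right\rfloor+4.$$
By Proposition 1, one may use $\rho(G)+1$ instead whenever it is smaller.

### 4.2 Example

Take a path, join all pairs of nodes at distance two, and attach one leaf. The leaf is a landmark, and the triangles span the cycle space. The threshold of [16] is about $n/2$, whereas $A_0=O(\sqrt n)$. For a cycle, on the other hand, $\lambda=n$. Then $A_0$ is linear in $n$, as is $\kappa^*$.

### 4.3 Approximation Guarantee

**Theorem 4.** *Let $G$ be a connected graph with $n\ge2$ nodes. Then*

1. *$A_0(G)\le14\sqrt{n\,\kappa^*(G)}$;*
2. *$\kappa^*(G)\le A_0(G)$;*
3. *$\kappa(G)\le A_0(G)$ if $G$ has a landmark.*

*Proof.* See the Appendix. ∎

Thus $A_0$ is within a factor $14\sqrt n$ of $\kappa^*$ on all connected graphs, and of $\kappa$ on those with a landmark. By Theorem 2, no computable sufficient threshold achieves a factor $o(\sqrt n)$ in either setting.

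The finer bound in the first statement is also optimal up to a constant. For every odd $L$, the graphs of Theorem 2 satisfy
$$A(G)\ge rL\ge\sqrt{\frac{2n\,\kappa(G)}{3C}}.$$

### 4.4 Computational Complexity

A minimum cycle basis can be found in polynomial time [12]. By the exchange property of bases, it also minimizes the length of the longest cycle in a basis. That length is $\lambda(G)$, unless $G$ is a tree, in which case $\lambda(G)=3$. Hence $A_0$ is computable in polynomial time.

## 5 Conclusion

The triangle-freeness and bipartiteness thresholds of the $k$-hop GNN are exact, but its connectivity threshold has no computable exact replacement. With injective modules and unrestricted depth, the best approximation factor that any algorithm can achieve has order $\sqrt n$, and polynomial time already achieves it. We proved this for Subgraph-1-WL on all connected graphs, and for the $k$-hop GNN on connected graphs with a landmark. Our upper bound for the $k$-hop GNN does not cover graphs without a landmark, and our hard instances have unbounded degree.

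## Appendix

### Proof of Theorem 4

Write $\lambda=\lambda(G)$, $W=\sqrt{2n\lambda}$ and $j=\lfloor W\rfloor+1$, so that $A_0(G)=4j$.

**Approximation factor.** Suppose that $k\ge1$ and $2k+1<\lambda$. Some linear functional on $\mathbb F_2^{E(G)}$ vanishes on all cycles of length at most $2k+1$, but not on all cycles. Its values on the edges are voltages that define a connected covering with two sheets. By Lemma 2, this covering is strongly $k$-equivalent to $2G$. Hence $\lambda\le2\kappa^*(G)+1\le3\kappa^*(G)$, and
$$A_0(G)\le4\sqrt{6n\kappa^*(G)}+4\le14\sqrt{n\kappa^*(G)}.$$

For the other two statements we need two geometric lemmas. Fix a node $o$ of $G$, and put $h(v)=d(o,v)$ and $R_s=R_s(o)$.

**Lemma 5.** *If $x,y\in R_t$ are joined by a walk on which $h\ge t$, then $d(x,y)\le W$.*

*Proof.* Let $D=d(x,y)\le2t$, and fix geodesics from $o$ to $x$ and to $y$. For an integer $0\le i<D/2$, put $s=t-i\ge1$, and let $x_s$ and $y_s$ be their nodes in $R_s$. These nodes are joined by a walk on which $h\ge s$, and $d(x_s,y_s)\ge D-2i$.

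Let $Z$ be the set of nodes that can be reached from $x_s$ by a sequence of nodes of $R_s$ whose consecutive distances are at most $\lambda/2$. Let $B$ be the set of edges between $Z$ and $R_{s-1}$.

A cycle of length at most $\lambda$ that meets $Z$ has all its nodes from $R_s$ in $Z$. It crosses the cut between $R_{s-1}$ and $R_s$ an even number of times, so it has an even number of edges in $B$. A cycle that avoids $Z$ has none. Since the cycles of length at most $\lambda$ span the cycle space, every closed walk traverses $B$ an even number of times.

Consider the closed walk that follows a geodesic from $o$ to $x_s$, continues to $y_s$ with $h\ge s$, and returns to $o$ along a geodesic. If $y_s\notin Z$, it traverses $B$ exactly once. Hence $y_s\in Z$, and $D-2i\le|R_s|\lambda/2$. Summing over $i$ gives
$$\frac{D^2}{4}\le\sum_{0\le i<D/2}(D-2i)\le\frac{n\lambda}{2}.$$
Thus $D\le W$. ∎

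**Lemma 6.** *Let $y$ lie on a geodesic of $G$ from $a$ to $b$, at distance at least $j$ from both ends. Then $\max\{h(a),h(b)\}>h(y)$.*

*Proof.* Let $z$ minimize $h$ on the geodesic. By symmetry, assume that $z$ lies between $y$ and $b$, possibly at one of them. Descend from $a$ towards $o$ to a node $a_0$ with $h(a_0)=h(z)$. Lemma 5 applies to $a_0$ and $z$, so
$$j+h(y)-h(z)\le d(a,y)+d(y,z)=d(a,z)\le h(a)-h(z)+W.$$
Therefore $h(a)\ge h(y)+j-W>h(y)$. ∎

**Sufficiency.** We prove the second and third statements together, with $k=4j$. For the ball coloring, $o$ is arbitrary. For the sweep coloring, we take $o$ to be a landmark.

Suppose that a connected graph $H$ has the same multiset of colors as $G\sqcup G'$, where $G'$ is nonempty. Every component of $G\sqcup G'$ shares a color with $H$, so it contains all the colors of $H$. Consequently,
$$\text{every color of }H\text{ occurs in }G,\text{ and it occurs more often in }H\text{ than in }G.\tag{3}$$
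For $v\in V(H)$, define
$$\varphi(v)=\max\{h(u):u\in V(G)\text{ has the color of }v\}.$$

Let $y$ lie on a geodesic of $H$ from $a$ to $b$, with $d(a,y)$ and $d(y,b)$ in $[j,2j]$. We claim that
$$\max\{\varphi(a),\varphi(b)\}>\varphi(y).\tag{4}$$
By Lemma 6, it is enough to find a geodesic of $G$ with the same sequence of colors whose node $y'$ corresponding to $y$ satisfies $h(y')=\varphi(y)$.

- For the sweep coloring, Lemma 1(2) gives a geodesic with the same colors. Since $o$ is a landmark, $h$ is constant on each color class of $G$, so $h(y')=\varphi(y)$.
- For the ball coloring, choose $y'$ of the color of $y$ with $h(y')=\varphi(y)$. Map the path into $G$ by a color-preserving rooted isomorphism $H_y^k\to G_{y'}^k$. A shorter path between the ends of the image would form, together with the image, a closed walk through $y'$ of length less than $8j$. It would therefore lie in $G_{y'}^k$ and could be mapped back to $H$. So the image is a geodesic.

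This proves (4).

Let $\alpha$ be a color on which $\varphi$ is smallest. Suppose that two nodes of $H$ of color $\alpha$ are at distance at least $2j$. Cut a geodesic between them into at least two pieces, each of length in $[j,2j]$, and consider $\varphi$ on the ends of the pieces. The two outer ends have the smallest possible value, so the maximum is attained at an inner end. This contradicts (4). All nodes of $H$ of color $\alpha$ are thus at distance less than $2j$ from one another.

For the ball coloring, these nodes lie in one neighborhood subgraph, which has a color-preserving copy in $G$. So $\alpha$ occurs in $H$ at most as often as in $G$, contradicting (3).

For the sweep coloring, $\alpha$ is the color of $o$, the only color with $\varphi=0$. By (3), the graph $H$ has two nodes of this color. Lemma 1(2) then gives a geodesic of positive length in $G$ whose ends both have the color of $o$. This is impossible, since $o$ is a landmark. ∎
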